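# Bits to Certificate: Limits of Memoryless Quantization for Identification and Guaranteed Cost Control from Independent Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ataei, Maity, and Goswami bound the identification error of a linear system using quantized data alone, and turn this bound into a guaranteed cost. With $n$ states, $m$ inputs, and $L$ bits per snapshot $(x,u,x^+)$, their bound has order $2^{-L/(2n+m)}$, however large the number $T$ of snapshots. We study how far any memoryless quantizer and any decoder can improve on this. The snapshots are noise-free and i.i.d., and the direction of $(x,u)$ has a bounded density. Let $d=n+m$. For $d\ge6$, the smallest error bound that holds with probability $3/4$ has exact order $2^{-L/(d-1)}T^{-1/2}$. If the bound must never be wrong, then for every $d\geq 2$ its best order lies between $2^{-L/(d-1)}(T\log T)^{-2/(d-1)}$ and $2^{-L/(d-1)}T^{-2/(d+1)}$. The same statements hold for the excess of a guaranteed cost over the optimal cost. The lower bounds hold for all $L$ and all $T\ge2$. The upper bounds use a shared dither and require $L\ge L_0$ and $T\ge CL\log L$.

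## I. Introduction

An agent with little computing power can leave system identification to a remote computer, provided that its data fit through the link. Ataei, Maity, and Goswami [1], continuing [2], analyze this arrangement for a uniform scalar quantizer with $b$ bits per component. They compute a radius $\rho$ about the least-squares model that is certain to contain the true system. A linear matrix inequality (LMI) then gives a controller with a guaranteed cost. The radius decays as $2^{-b}$ and does not tend to zero as data accumulate.

Two choices shape this design: the quantizer has no memory, and the certificate is never wrong. We ask what each choice costs when everything else is optimized. The quantizer may act on a whole snapshot, have arbitrary measurable cells, vary with time, and share randomness with the cloud.

Earlier work mostly treats particular families of quantizers. Dithering is analyzed for dynamic mode decomposition in [3], and gives $T^{-1/2}$ rates for one-bit regression in [4]. Thresholds for quantized outputs are designed in [5]. The schemes in [6], [7] use encoders with memory.

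Existing converses do not answer our question. The Fisher information bounds of [8] cover arbitrary quantizers but need a score function for the unquantized sample. No score exists here, because different systems generate mutually singular snapshot laws. Memory lower bounds for regression [9]–[11] concern learners that carry a state between samples, and their sample bounds grow at most logarithmically with the inverse accuracy.

Our contributions, all for independent noise-free snapshots, are as follows.

(i) We prove lower bounds for every memoryless quantizer and decoder. They show that the error decays in the word-length no faster than $2^{-L/(n+m-1)}$. They also show that, at a fixed word-length, a certificate that is never wrong needs a number of snapshots whose exponent grows with the dimension.

(ii) We construct a quantizer that attains this word-length exponent in every dimension, once $L\ge L_0$ and $T\ge CL\log L$. For certificates that may fail with probability $1/4$, it is optimal in $L$ and $T$ jointly when $n+m\ge6$.

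(iii) We transfer both bounds to the guaranteed cost. The upper bounds are attained within the LMI of [1].

Several tools are borrowed. Smoothing by Radon transforms was used for communication lower bounds in [12], [13]. Lemma 2 is a discrete form of Glaeser's inequality [14]. Our quantizer combines modulo quantization [15], localization across scales as in [16], and a correction for the dither bias studied in [3]. The role of boundary caps in set-membership rates appears in [17].

Section II sets up the problem. Section III treats identification, and Section IV treats guaranteed cost control. Section V evaluates the exponents on examples, and Section VI lists what remains open.

*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Positive constants $c,C,L_0$ may depend on the dimensions, the model set, the law of the regressors, the cost, and the function $f$ in Theorem 1. They never depend on $L$, $T$, or the quantizer.

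## II. Problem Statement

Consider the system $x^+=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $n,m\ge1$. Put $d=n+m$ and $G=[A,B]$. Fix $Q\succ0$, $R\succ0$, and $x_0\ne0$. The cost of the feedback $u=-Kx$ is

$$J(G,K)=\sum_{k\ge0}x_k^\top(Q+K^\top RK)x_k,\qquad x_{k+1}=(A-BK)x_k,$$

and $J^*(G)=\min_KJ(G,K)$.

**Assumption 1.** $G$ lies in a known open ball $\mathcal G\subset\mathbb R^{n\times d}$ whose closure consists of stabilizable pairs.

The agent observes snapshots $(\psi_t,y_t)$, $t=1,\dots,T$. The regressor $\psi_t\in\mathbb R^d$ stacks a state and an input, and $y_t=G\psi_t$ is the next state.

**Assumption 2.** The $\psi_t$ are i.i.d. and nonzero, their law does not depend on $G$, and $\psi_t/\|\psi_t\|$ has a bounded density $\pi$ on the unit sphere $\mathbb S^{d-1}$.

Nondegenerate Gaussian regressors qualify, as do regressors uniform on a box. Consecutive snapshots of one trajectory do not, and we make no claim about them.

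### A. Quantizers and Certificates

**Definition 1.** An *$L$-bit memoryless quantizer* sends the messages

$$\mu_t=\mathcal Q_t(\omega;\psi_t,y_t)\in\{1,\dots,2^L\}.$$

The maps $\mathcal Q_t$ are measurable, and $\omega$ is a random seed independent of the data. The cloud's output is any measurable function of $(\omega,\mu_1,\dots,\mu_T)$.

Private randomness is covered, since it can be made part of the seed.

**Definition 2.** An *identification certificate* is an output $(\hat G,\rho)$. It is valid if $\|\hat G-G\|\le\rho$, and its size is $\rho$. A *cost certificate* is an output $(K,\bar J)$. It is valid if $J(G,K)\le\bar J$, and its size is $\bar J-J^*(G)$. Infinite sizes are allowed.

A certificate has *accuracy* $\gamma$ if, for every $G\in\mathcal G$, with probability at least $3/4$ it is valid and has size at most $\gamma$. It is *sure* if it is valid with probability one for every $G\in\mathcal G$.

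**Remark 1.** The method of [1] applies to any collection of bounded snapshots and gives sure certificates. On independent snapshots it uses $L=(2n+m)b$ bits. In the notation of [1, Theorem 1], with $\varepsilon_x$ set from the resolution, its radius satisfies

$$\rho\ge\frac{\sqrt T\,\varepsilon_x}{\sigma_{\min}(\tilde\Psi)}\ge c\,2^{-L/(2n+m)}$$

for every $T$.

Throughout, we write

$$s=\frac{d-1}{2},\qquad \delta=2^{-L/(d-1)},\qquad\text{so that}\quad 2^{L/2}=\delta^{-s}.$$

## III. Limits of Quantization for $(\hat A,\hat B)$

### A. Lower Bounds

Fix $t$ and $\omega$, write $\mathcal Q=\mathcal Q_t(\omega;\cdot)$, and let

$$p_\mu(G)=\mathbb P\big(\mathcal Q(\psi,G\psi)=\mu\big).$$

The first lemma says that these probabilities vary little at scales below $\delta$, however irregular the cells are.

**Lemma 1 (Smoothing).** There are smooth functions $p_{\mu,j}$ such that $p_\mu=\sum_{j\ge0}p_{\mu,j}$ in $L^1(\mathcal G)$ and, for all integers $j,k\ge0$,

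$$\sum_\mu\int_{\mathcal G}\|\nabla^kp_{\mu,j}(G)\|\,dG\le C_k\,(2^j/\delta)^k\,2^{-js}.\tag{1}$$

*Proof.* For a function $e$ on $\mathbb S^{d-1}\times\mathbb R^n$, define

$$\mathcal Re(G)=\int_{\mathbb S^{d-1}}e(\theta,G\theta)\,d\theta.$$

Let $\Gamma$ be an $n\times d$ matrix of independent standard Gaussians. Since $\mathcal G$ is bounded,

$$\|\mathcal Re\|_{L^1(\mathcal G)}^2\le C\,\mathbb E|\mathcal Re(\Gamma)|^2\le C\|e\|_{L^2}^2.\tag{2}$$

The second inequality holds because $\Gamma\theta$ has the standard Gaussian density for every unit vector $\theta$.

Now suppose that the Fourier transform $\hat e(\theta,\xi)$ of $e$ in its second variable is supported in $\lambda\le\|\xi\|\le4\lambda$. By Fourier inversion, $\mathbb E|\mathcal Re(\Gamma)|^2$ is a constant times the quadratic form in $\hat e$ with the symmetric kernel

$$\exp\big(-\tfrac12\|\xi\theta^\top-\xi'\theta'^\top\|^2\big).$$

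We have

$$\|\xi\theta^\top-\xi'\theta'^\top\|^2=\|\xi'-(\theta^\top\theta')\xi\|^2+\|\xi\|^2\big(1-(\theta^\top\theta')^2\big).$$

Integrating the kernel in $\xi'$ and then in $\theta'$ therefore gives at most

$$C\int_0^{\pi}e^{-\lambda^2\sin^2\vartheta/2}\sin^{d-2}\vartheta\,d\vartheta\le C\lambda^{-(d-1)}.$$

Schur's test and Plancherel's theorem improve (2), for such $e$, to

$$\|\mathcal Re\|_{L^1(\mathcal G)}\le C\lambda^{-s}\|e\|_{L^2}.\tag{3}$$

Let $D=\sup_{\mathcal G}\|G\|$. Using the conditional law of $\|\psi\|$ given the direction $\theta$, set

$$e_\mu(\theta,y)=\pi(\theta)\,\mathbb P\big(\mathcal Q(\|\psi\|\theta,\|\psi\|y)=\mu\mid\theta\big)\,\mathbf 1\{\|y\|\le D\}.$$

Then $p_\mu=\mathcal Re_\mu$ on $\mathcal G$. The $e_\mu$ are nonnegative, and their sum is at most $C\,\mathbf 1\{\|y\|\le D\}$. Hence $\sum_\mu\|e_\mu\|_{L^2}^2\le C$, and Cauchy–Schwarz gives

$$\sum_\mu\|e_\mu\|_{L^2}\le C2^{L/2}=C\delta^{-s}.\tag{4}$$

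Choose a real Schwartz function $\kappa$ on $\mathbb R^n$ whose Fourier transform equals $1$ for $\|\xi\|\le1$ and vanishes for $\|\xi\|\ge2$. Put $\lambda_j=2^j/\delta$ and $\kappa_j(y)=\lambda_j^n\kappa(\lambda_jy)$. With convolution in $y$, define

$$p_{\mu,0}=\mathcal R(e_\mu*\kappa_0),\qquad p_{\mu,j}=\mathcal R\big(e_\mu*(\kappa_j-\kappa_{j-1})\big)\quad(j\ge1).$$

The series converges to $p_\mu$ by (2). A derivative in the entry $G_{il}$ acts under $\mathcal R$ as $\theta_l\,\partial/\partial y_i$.

For $j=0$, (1) follows from the pointwise bound $\sum_\mu\|\nabla_y^k(e_\mu*\kappa_0)\|\le C_k\lambda_0^k$. For $j\ge1$, (3) and (4) bound the left side of (1) by $C_k\lambda_j^{k-s}\delta^{-s}=C_k\lambda_j^k2^{-js}$. ∎

To control Hellinger distances we must pass from $p_\mu$ to $\sqrt{p_\mu}$, although $p_\mu$ may vanish. The next lemma does this using nonnegativity alone.

**Lemma 2.** Let $g\ge0$ on the nonnegative integers, with $g(1)\le g(0)$. Put

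$$W(a)=g(4a)-6g(2a)+8g(a)-3g(0).$$

For every integer $N\ge0$,

$$\big(\sqrt{g(0)}-\sqrt{g(1)}\big)^2\le\sum_{0\le i<N}4^{-i}|W(2^i)|+8\cdot4^{-N}\big(g(0)+g(2^N)+g(2^{N+1})\big).$$

*Proof.* Let $v=g(0)-g(1)$, which we may assume positive. The left side is at most $v^2/g(0)$. Put

$$S_i=g(2^{i+1})-2g(2^i)+g(0),\qquad U=\max_{0\le i\le N}4^{-i}|S_i|.$$

Telescoping gives $2^{-j}(g(2^j)-g(0))=-v+\sum_{i<j}2^{-i-1}S_i$. Since $g(2^j)\ge0$,

$$v\le2^{-j}g(0)+2^{j-1}U\qquad(0\le j\le N).$$

Choose the integer $j\ge1$ with $2g(0)/v\le2^j<4g(0)/v$. If $j\le N$, the last display gives $v^2/g(0)\le4U$. If $j>N$, then $2^N<2g(0)/v$, so $v^2/g(0)\le4^{1-N}g(0)$. In both cases $v^2/g(0)\le4U+4^{1-N}g(0)$.

Finally, $S_{i+1}-4S_i=W(2^i)$, so $U\le4^{-N}|S_N|+\sum_{i<N}4^{-i-1}|W(2^i)|$. Substituting this bound proves the lemma. ∎

Define

$$\tau_d(T)=\begin{cases}T^{-1/2},&d\ge6,\\ (T\log T)^{-1/2},&d=5,\\ T^{-2/(d-1)},&2\le d\le4.\end{cases}$$

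We state the lower bounds for a general scalar function of the system, so that they also apply to the cost.

**Theorem 1 (Lower bounds).** Let Assumptions 1 and 2 hold, let $L\ge1$ and $T\ge2$, and let $f$ be a nonconstant $C^1$ function on $\mathcal G$. Suppose that, with some $L$-bit memoryless quantizer, the cloud's output $\bar f$ satisfies

$$\mathbb P_G\big(f(G)\le\bar f\le f(G)+\gamma\big)\ge\tfrac34\qquad\text{for all }G\in\mathcal G.\tag{5}$$

Then

$$\gamma\ge c\,2^{-L/(d-1)}\,\tau_d(T).\tag{6}$$

If also $\mathbb P_G(f(G)\le\bar f)=1$ for all $G\in\mathcal G$, then

$$\gamma\ge c\,2^{-L/(d-1)}\,(T\log T)^{-2/(d-1)}.\tag{7}$$

In particular, the accuracy of every identification certificate satisfies (6), and that of every sure one satisfies (7).

*Proof.* Choose $G^\circ$, a unit matrix $V$, and $r\in(0,1]$ such that the ball of radius $5r$ about $G^\circ$ lies in $\mathcal G$ and $\partial_Vf\ge c_0>0$ there. Let $\mathcal B$ be the concentric ball of radius $r$. Take $0<z\le r$ and put $h=z\delta$. Assume that

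$$\gamma<c_0h.\tag{8}$$

We show that this is impossible when $z$ is a small multiple of the claimed rate in $T$.

*Proof of (6).* For fixed $t$ and $\omega$, let

$$H=\int_{\mathcal B}\sum_\mu\Big(\sqrt{p_\mu(G+hV)}-\sqrt{p_\mu(G)}\Big)^2dG.$$

Choose $N\geq 0$ with $r/2<2^Nz\le r$. Apply Lemma 2 to whichever of

$$g(i)=p_\mu(G+ihV),\qquad g(i)=p_\mu(G+hV-ihV)$$

satisfies $g(1)\le g(0)$, and bound the result by the sum of the two right sides. All arguments that occur lie in $\mathcal G$.

Since $\sum_\mu p_\mu=1$, the terms with the factor $4^{-N}$ contribute at most $Cz^2$ to $H$.

The difference $W$ annihilates polynomials of degree at most two. We can therefore bound its action on $p_{\mu,j}$ either termwise, using (1) with $k=0$, or by Taylor's formula, using (1) with $k=3$. For $a=2^i$ with $i<N$, this gives

$$\sum_\mu\int_{\mathcal B}|W(a)|\,dG\le C\sum_{j\ge0}2^{-js}\min\{1,(2^jaz)^3\}\le C(az)^\sigma,\qquad\sigma=\min\{s,\tfrac52\}.$$

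Consequently,

$$H\le Cz^2+C\sum_{i<N}4^{-i}(2^iz)^\sigma\le C\,\Phi(z),\qquad\Phi(z)=\begin{cases}z^2,&d\ge6,\\ z^2\log(2/z),&d=5,\\ z^s,&d\le4.\end{cases}\tag{9}$$

By (8), the events in (5) for $G\in\mathcal B$ and for $G+hV$ are disjoint. The two laws of $(\omega,\mu_1,\dots,\mu_T)$ thus have total variation distance at least $1/2$. Their squared Hellinger distance, normalized as in $H$, is then at least $1/4$.

Given $\omega$, the messages are independent, and squared Hellinger distance is subadditive over products. Averaging over $\omega$ and $G\in\mathcal B$, we obtain $1/4\le CT\Phi(z)$ from (9).

This inequality fails for $z=c\tau_d(T)$ if $c$ is small enough, uniformly in $T\ge2$. Hence (8) is false for this $z$, which proves (6).

*Proof of (7).* Let $G'\in\mathcal B$ and $G=G'-hV$. For almost every $\omega$, every message sequence of positive probability under $G'$ yields

$$\bar f\ge f(G')>f(G)+\gamma.$$

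By (5), under $G$ there is probability at least $3/4$ that some message sent has probability zero under $G'$. A union bound and an average over $G'\in\mathcal B$ give

$$\tfrac34\le C\sum_{t=1}^T\mathbb E_\omega Z_t,\qquad Z_t=\sum_\mu\int_{\mathcal B\cap\{p_\mu=0\}}p_\mu(G'-hV)\,dG',\tag{10}$$

where $p_\mu$ refers to $\mathcal Q_t(\omega;\cdot)$.

Let $k$ be the integer with $k<s\le k+1$. By (1), the series for $p_\mu$ converges in the Sobolev space $W^{k,1}(\mathcal G)$. The weak gradient of a $W^{1,1}$ function vanishes almost everywhere on its zero set [18, Lemma 7.7]. By iteration, all derivatives of $p_\mu$ of order at most $k$ vanish almost everywhere on $\{p_\mu=0\}$.

Almost everywhere on that set, the integrand in (10) therefore equals the Taylor remainder

$$p_\mu(G'-hV)-\sum_{i=0}^k\frac{(-h)^i}{i!}\,\partial_V^ip_\mu(G').$$

We bound the $L^1(\mathcal B)$ norm of this remainder for each $p_{\mu,j}$ using (1). When $2^jz\le1$ we use Taylor's formula, and otherwise we estimate termwise. This gives

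$$Z_t\le C\sum_{2^jz\le1}2^{-js}(2^jz)^{k+1}+C\sum_{2^jz>1}2^{-js}(2^jz)^k\le Cz^s\log(2/z).$$

Here each term of the first sum is at most $z^s$, and the second sum is geometric.

Thus (10) fails for $z=c(T\log T)^{-1/s}$ with $c$ small, which proves (7).

For the last assertion, take $f(G)=G_{11}$ and $\bar f=\hat G_{11}+\rho$. A certificate of accuracy $\gamma$ satisfies (5) with $2\gamma$, and its validity implies $f(G)\le\bar f$. ∎

**Remark 2.** The two bounds have different origins. Estimation only needs nearby systems to produce messages with different frequencies. A sure certificate needs a message that the nearby system cannot produce at all. In high dimension $p_\mu$ is very flat at almost all of its zeros, so such messages are rare.

### B. A Quantizer That Attains the Word-Length Exponent

Let $b$ be a positive integer, let $\varepsilon=2^{-b}$, and let $M$ be a constant integer chosen below. The agent first divides its snapshot by an entry of $\psi_t$ of largest modulus, whose index we call $a_t$. We keep the notation $(\psi_t,y_t)$ for the result. Thus $y_t=G\psi_t$, the entries of $\psi_t$ lie in $[-1,1]$, and entry $a_t$ equals $1$.

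The agent rounds every other entry of $(\psi_t,y_t)$ to the nearest point of a grid of spacing $\varepsilon$. Each grid is shifted by an independent uniform offset stored in the seed. Call the result $(\tilde\psi_t,\tilde y_t)$. Given the snapshot, the rounding errors are independent and uniform on $[-\varepsilon/2,\varepsilon/2]$.

The message has four parts:

1. The index $a_t$ and the $d-1$ rounded entries of $\tilde\psi_t$.
2. The vector $\lfloor2^jy_t\rfloor$ modulo $M$, where $j=t\bmod b$.
3. The grid indices of $\tilde y_t$ modulo $M$.
4. For each $i\le n$, a flag that is set when $\|\tilde\psi_t-\psi_t\|^2+(\tilde y_{t,i}-y_{t,i})^2\le\varepsilon^2/4$.

Only the first part grows with $b$, so the length is at most $(d-1)b+C_0$. We take $b=\lfloor(L-C_0)/(d-1)\rfloor$, which gives $\varepsilon\le C\delta$.

**Theorem 2 (Upper bounds).** Let Assumptions 1 and 2 hold, with $L\ge L_0$ and $T\ge CL\log L$. This quantizer admits an identification certificate of accuracy

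$$C\,2^{-L/(d-1)}\,T^{-1/2},\tag{11}$$

and a sure identification certificate of accuracy

$$C\,2^{-L/(d-1)}\,T^{-2/(d+1)}.\tag{12}$$

*Proof.* *Step 1: recovering $\tilde y_t$.* By Assumption 2, $\Sigma=\mathbb E\psi_t\psi_t^\top\succ0$. Put $c_1^2=\lambda_{\min}(\Sigma)/2$. Class $j$ consists of the $T_j$ snapshots with $t\equiv j\pmod b$. The cloud checks whether

$$\sum_{t\equiv j}\tilde\psi_t\tilde\psi_t^\top\succeq c_1^2T_jI\qquad(0\le j<b).\tag{13}$$

If not, it reports $\rho=\infty$. Rounding changes each summand by at most $C\varepsilon$. For large $L_0$, Hoeffding's inequality thus bounds the probability of failure by $Cb\,e^{-c\lfloor T/b\rfloor}\le1/8$.

Assume (13). For every snapshot of class $j$,

$$\big\|2^{-j}\lfloor2^jy_t\rfloor-G\tilde\psi_t\big\|\le C_12^{-j},\tag{14}$$

where $C_1$ depends only on $\mathcal G$ and the dimensions. Let $C_2$ exceed both $2C_1/c_1$ and the radius of $\mathcal G$.

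The cloud constructs matrices $G_j$ with $\|G_j-G\|\le C_22^{-j}$, starting from the center $G_0$ of $\mathcal G$. Given $G_j$, the prediction $G_j\tilde\psi_t$ lies within $C_32^{-j}$ of $y_t$, where $C_3$ does not depend on $M$. Fix $M>2C_3+2$. The residues in part 2 then determine $\lfloor2^jy_t\rfloor$ throughout class $j$.

Let $G_{j+1}$ be the least-squares fit of $2^{-j}\lfloor2^jy_t\rfloor$ to $\tilde\psi_t$ on that class. By (13) and (14),

$$\|G_{j+1}-G\|\le C_12^{-j}/c_1\le C_22^{-j-1}.$$

At the end, $G_b\tilde\psi_t$ lies within $C_3\varepsilon$ of $y_t$ for all $t$. Part 3 now determines every $\tilde y_t$. This decoding is always correct when (13) holds.

*Step 2: proof of (11).* Let $D_t$ be the diagonal matrix with $0$ in position $a_t$ and $\varepsilon^2/12$ elsewhere on the diagonal. Set

$$\hat\Sigma=\frac1T\sum_t(\tilde\psi_t\tilde\psi_t^\top-D_t),\qquad\hat G=\Big(\frac1T\sum_t\tilde y_t\tilde\psi_t^\top\Big)\hat\Sigma^{-1},$$

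and report $\rho=\infty$ if $\hat\Sigma$ is singular. Then

$$\hat G-G=\Big(\frac1T\sum_tE_t\Big)\hat\Sigma^{-1},\qquad E_t=(\tilde y_t-G\tilde\psi_t)\tilde\psi_t^\top+GD_t.$$

The $E_t$ are independent, have mean zero, and satisfy $\|E_t\|\le C\varepsilon$. The summands of $\hat\Sigma$ are independent and bounded, with mean $\Sigma$.

By Chebyshev's inequality, with probability at least $7/8$ we have $\hat\Sigma\succeq\Sigma/2$ and $\|\hat G-G\|\le C\varepsilon/\sqrt T$. Reporting this value as $\rho$ proves (11).

*Step 3: proof of (12).* For $g\in\mathbb R^d$, put $\nu_t(g)=(1+\sum_{l\ne a_t}g_l^2)^{1/2}$. This function is $1$-Lipschitz. Let $g^\top$ be row $i$ of $G$. Whenever flag $i$ of snapshot $t$ is set, Cauchy–Schwarz gives

$$|\tilde y_{t,i}-g^\top\tilde\psi_t|\le\tfrac\varepsilon2\,\nu_t(g).\tag{15}$$

Let $\mathcal C$ be the set of matrices in $\mathcal G$ whose rows satisfy all these inequalities. The cloud reports the center and the half-diagonal of the smallest coordinate box containing $\mathcal C$. Since $G\in\mathcal C$, this certificate is sure. It remains to bound its size.

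Fix $\eta\in(0,1]$. Call snapshot $t$ *$\pm$-tight* for row $i$ if its flag $i$ is set and

$$\pm(\tilde y_{t,i}-g^\top\tilde\psi_t)\ge(1-\eta)\tfrac\varepsilon2\,\nu_t(g).$$

The $d$ rounding errors involved are uniform on a cube. Tightness says that they fall in a cap of relative depth $\eta$ of the inscribed ball. For each sign, this has conditional probability at least $c\eta^{(d+1)/2}$ given $\psi_t$.

Suppose that $g+\Delta$ also satisfies (15) at a $\pm$-tight snapshot. Subtracting the two inequalities gives $\mp\Delta^\top\tilde\psi_t\le\frac\varepsilon2(\eta\nu_t(g)+\|\Delta\|)$. Therefore

$$\mp\Delta^\top\psi_t\le C\varepsilon\eta+C\varepsilon\|\Delta\|.\tag{16}$$

Choose linearly independent points $v_1,\dots,v_d$ in the support of $\psi_t$. There is $c_2>0$ with $\max_l|\Delta^\top v_l|\ge c_2\|\Delta\|$ for all $\Delta$. The ball of radius $c_2/4$ about each $v_l$ has positive probability.

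Take $\eta=(C_4/T)^{2/(d+1)}$ with $C_4$ large. The hypothesis on $T$ ensures $\eta\le1$. With probability at least $7/8$, each of these balls contains the regressor of a tight snapshot for each row and each sign. On that event, (16) shows that every row deviation $\Delta$ in $\mathcal C$ satisfies

$$c_2\|\Delta\|\le C\varepsilon\eta+(C\varepsilon+c_2/4)\|\Delta\|.$$

For large $L_0$ this gives $\|\Delta\|\le C\varepsilon\eta$. Together with the probability bound for (13), it proves (12). ∎

**Remark 3.** Step 1 explains the exponent $d-1$. Nearly all bits describe the direction of the regressor, and the next state costs $O(1)$ bits. This step needs no dither and already gives a sure certificate of size $C\delta$.

**Remark 4.** The optimality of $T^{-1/2}$ does require a restriction on the dimension. For $d=2$, (12) gives the faster rate $T^{-2/3}$.

## IV. Guaranteed Cost under Memoryless Quantization

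A guaranteed cost is a single number, so a quantizer designed for it might be expected to outperform one designed for the whole model. The next theorem shows that the same limits apply.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) For $L\ge1$, $T\ge2$, and every $L$-bit memoryless quantizer, the accuracy of any cost certificate satisfies (6). That of any sure cost certificate satisfies (7).

(ii) For $L\ge L_0$ and $T\ge CL\log L$, the quantizer of Section III-B admits a cost certificate of accuracy (11) and a sure cost certificate of accuracy (12). Whenever they are finite, both come from feasible points of the LMI in [1, Theorem 2].

*Proof.* For a stabilizable pair, let $P$ be the stabilizing Riccati solution, $K$ the optimal gain, and $F=A-BK$. We use the standard facts [19] that $F$ is Schur stable, $J^*=x_0^\top Px_0$, and

$$P=F^\top PF+Q+K^\top RK,\qquad RK=B^\top PF.\tag{17}$$

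Moreover, $P$ and $K$ are smooth on the open set of stabilizable pairs. This follows from the implicit function theorem, since the linearized Riccati operator $X\mapsto X-F^\top XF$ is invertible.

(i) A valid certificate has $J^*(G)\le\bar J$. Theorem 1 therefore applies with $f=J^*$ and $\bar f=\bar J$, once we know that $J^*$ is nonconstant on $\mathcal G$.

Choose $G\in\mathcal G$ with $A$ invertible. By (17), $A=(I+BR^{-1}B^\top P)F$, so $F$ is invertible. Differentiate the first identity in (17) in the direction $V=[F,0]$. The terms containing the derivative of $K$ cancel by the second identity, leaving $\dot P=F^\top\dot PF+2F^\top PF$. Hence

$$\partial_VJ^*=2\sum_{k\ge1}(F^kx_0)^\top P(F^kx_0)>0.$$

(ii) Let $(\hat G,\rho)$ be either certificate of Theorem 2. If $\rho$ is smaller than the stated accuracy, raise it to that value, so that $\rho>0$.

Choose $\rho_0>0$ such that the closed $\rho_0$-neighborhood of $\mathcal G$ consists of stabilizable pairs. If $\rho>\rho_0$ or $\hat G$ lies outside this neighborhood, report $\bar J=\infty$.

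Otherwise let $\hat P,\hat K,\hat F$ be the matrices in (17) for $\hat G$. Put $P_1=(1+C_5\rho)\hat P$ and $\hat Q=Q+\hat K^\top R\hat K$. We claim that, for all $x,w\in\mathbb R^n$,

$$(\hat Fx+w)^\top P_1(\hat Fx+w)-x^\top P_1x+x^\top\hat Qx+\rho\big(\|x\|^2+\|\hat Kx\|^2\big)-\frac{\|w\|^2}{\rho}\le0.\tag{18}$$

Suppose that $C_5\rho\le1$ and $P_1\preceq I/(2\rho)$. Completing the square bounds the terms containing $w$ by $2\rho\|P_1\hat Fx\|^2\le8\rho\|\hat P\hat Fx\|^2$. By (17), the left side of (18) is then at most

$$\rho\big(-C_5\,x^\top Qx+8\|\hat P\hat Fx\|^2+\|x\|^2+\|\hat Kx\|^2\big).$$

By compactness, this is nonpositive for a large constant $C_5$. Decreasing $\rho_0$ then ensures both suppositions, which proves (18).

By Schur complements, (18) is the LMI of [1, Theorem 2], with its variables $(X,M,\beta)$ equal to $(P_1^{-1},\hat KP_1^{-1},\rho)$. The cloud reports $\hat K$ and $\bar J=x_0^\top P_1x_0$.

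Suppose that $\|G-\hat G\|\le\rho$. The true closed loop has the form $x_{k+1}=\hat Fx_k+w_k$ with

$$\|w_k\|^2\le\rho^2\big(\|x_k\|^2+\|\hat Kx_k\|^2\big).$$

Summing (18) along this trajectory gives $J(G,\hat K)\le\bar J$. Thus the cost certificate is valid whenever the identification certificate is. Since $J^*$ is Lipschitz on the neighborhood,

$$\bar J=(1+C_5\rho)J^*(\hat G)\le J^*(G)+C\rho.$$

For large $L_0$, the accuracies (11) and (12) are below $\rho_0$. This finite output is therefore produced on the success event of Theorem 2. ∎

**Remark 5 (The price of certainty).** Fix $d\ge6$ and $L\ge L_0$, and let $\gamma\to0$. With the best quantizer, a cost certificate of accuracy $\gamma$ needs $\Theta(\gamma^{-2})$ snapshots. The least number needed for a sure one satisfies

$$\frac{c\,\gamma^{-(d-1)/2}}{\log(1/\gamma)}\le T\le C\gamma^{-(d+1)/2}.$$

No memoryless quantizer or synthesis method removes this separation.

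## V. Numerical Examples

We evaluate the proved exponents for the dimensions of the two systems in [1] and of a larger model. No simulations are reported.

To compare equal budgets on independent snapshots, put $L=(2n+m)b$, where $b$ again denotes the per-component word-length of [1]. Their radius has slope $-0.301$ against $b$ on a base-ten logarithmic scale. If $T\ge CL\log L$ and $\log T=o(L)$, Theorems 1–3 show that the best asymptotic slope is

$$-\frac{2n+m}{n+m-1}\log_{10}2.$$

This holds for identification and cost certificates, sure or not.

### A. DC Motor with Load

Here $n=3$ and $m=2$, so $\delta=2^{-2b}$. The slope can be doubled to $-0.602$, and no further. The best accuracy has order $2^{-2b}T^{-1/2}$ up to a factor $\sqrt{\log T}$. For sure certificates, the factor depending on $T$ lies between $(T\log T)^{-1/2}$ and $T^{-1/3}$.

### B. Mass Spring Damper

Here $n=2$ and $m=1$, so $\delta=2^{-5b/2}$ and the best slope is $-0.753$. A sure certificate of accuracy $O(\delta T^{-1/2})$ exists. No certificate has accuracy better than order $\delta/T$.

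### C. A Model with Twelve States and Four Inputs

These are the usual dimensions of a linearized quadrotor. We have $\delta=2^{-28b/15}$, and the best slope is $-0.562$. At a fixed word-length $L\ge L_0$, accuracy $\gamma$ takes $\Theta(\gamma^{-2})$ snapshots. A sure certificate takes at least order $\gamma^{-7.5}/\log(1/\gamma)$, and order $\gamma^{-8.5}$ suffices.

## VI. Conclusions

For independent noise-free snapshots with $L\ge L_0$ and $T\ge CL\log L$, the factor $2^{-L/(2n+m)}$ in the certificate of [1] can be replaced by $2^{-L/(n+m-1)}$. No memoryless quantizer improves this exponent with a subexponential number of snapshots, even if only a guaranteed cost is wanted. For $n+m\ge6$, we determined the joint order in $L$ and $T$ for certificates that may fail with probability $1/4$, and showed that sure certificates converge polynomially more slowly.

Three questions remain open. For sure certificates, the exponent of $T$ is only located between $2/(d+1)$ and $2/(d-1)$. For general certificates, our bounds in $T$ differ by $\sqrt{\log T}$ when $d=5$ and by a power when $d\le4$. Finally, the limits for consecutive snapshots of one trajectory are not addressed here.
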